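# A SHORT PROOF OF STRONG CONSISTENCY FOR BEDER'S SIEVE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent copies of a Gaussian process of known covariance, whose mean lies in a known separable subspace of the reproducing kernel Hilbert space. Beder (1987) proved that his $d$-term sieve estimator of the mean is strongly consistent when the nonrandom dimension $d$ satisfies $d\to\infty$ and $d/n\to0$. We prove this by comparing the density of the stochastic error with a translate of itself. No moment generating function, higher moment or Chebyshev bound is needed. The same step shows that if $d\to\infty$ and $d/n\to\beta$, then the squared error tends to $\beta$ almost surely. The index set and the covariance are arbitrary.

*Key words and phrases.* Chi distribution, Gaussian process, method of sieves, strong consistency.

## 1. Introduction.

When the mean of a Gaussian process ranges over an infinite-dimensional space, the likelihood has no maximum. The remedy of Grenander (1981) is to maximize over a subset that grows with the sample. Geman and Hwang (1982) proved strong consistency for a sieve of ellipsoids. Beder (1987) did so for a sieve of $d$-dimensional subspaces, under the sharp growth condition $d=o(n)$.

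The squared error of Beder's estimator is the sum of a squared bias and a random term $Z_{dn}$. His Theorem 5.1 states that if $d\to\infty$ and $d/n\to\beta\ge0$, then

$$P(Z_{dn}>\varepsilon\ \text{i.o.})=0\qquad\text{for every }\varepsilon>\beta. \tag{1.1}$$

Strong consistency, his Corollary 5.1, follows from the case $\beta=0$. He proves (1.1) by bounding all the chi-square moments, applying Chebyshev's inequality at an order tuned to $n$ and $\varepsilon-\beta$, and invoking the root test and the Borel–Cantelli lemma. Sharpness takes a separate argument with moment generating functions.

Our proof works with $\sqrt{nZ_{dn}}$. A step of length $x$ away from the mode multiplies the density of this variable by at most $e^{-x^2/2}$, simply because $1+u\le e^u$. Integrating this statement bounds both tails at once, and the Borel–Cantelli lemma then gives (1.1) together with its sharpness. The whole argument is Lemma 3.1 and Theorem 3.1. Section 2 constructs the estimator, so that no lemma of Beder's is assumed.

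The ingredients have a history. Translating the variable of integration is the classical proof of the normal tail bound $1-\Phi(x)\le\frac12e^{-x^2/2}$, which is the case $d=1$ of Lemma 3.1. Locating the mass of a Gaussian vector through the mode of its radial density is also familiar; we recall it from the draft book of Hopcroft and Kannan (2014). Bounds like Lemma 3.1 are well known, and are usually derived from Laplace transforms [Laurent and Massart (2000), Lemma 1] or from Gaussian concentration [Boucheron, Lugosi and Massart (2013), Theorem 5.6; for a recent instance see Vempala and Wibisono (2026), Lemma 14]. We claim no priority for the inequality. What we offer is the resulting proof of Beder's theorem, which Section 4 compares with the other short routes.

**An example.** For the Wiener process on $[0,b]$, the admissible means are the functions $m(t)=\int_0^t\gamma(u)\,du$ with $\gamma\in L^2[0,b]$. The sieve estimator estimates the first $d$ Fourier coefficients of $\gamma$ in a fixed orthonormal basis. Here our conclusion reads

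$$\int_0^b(\hat\gamma-\gamma)^2\,du\to\beta\quad\text{a.s.}$$

whenever $d\to\infty$ and $d/n\to\beta$.

**Notation and definitions.** Let $T$ be any set and $R$ a covariance on $T\times T$. Write $R_t=R(\cdot,t)$, and let $\mathscr H$ be the reproducing kernel Hilbert space of $R$. Thus the finite linear combinations of the $R_t$ are dense in $\mathscr H$, and $\langle h,R_t\rangle=h(t)$ for $h\in\mathscr H$.

For $m\in\mathscr H$, let $P_m$ be a measure under which the process $\{X_t,\ t\in T\}$ is Gaussian with mean $m$ and covariance $R$. We also write $P_m$ for the law of an infinite sequence of independent copies. This covers Beder's model, in which the possible means are exactly the elements of $\mathscr H$. Like him, we assume throughout:

(S) The true mean $m$ lies in the closed span of a known orthonormal sequence $g_1,g_2,\dots$ in $\mathscr H$.

We put $a_k=\langle m,g_k\rangle$, so that $m=\sum a_kg_k$ and $\sum a_k^2<\infty$.

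## 2. The sieve estimator.

We begin with the standard construction of the observable coordinates [see Neveu (1968)]. For a finite sum $h=\sum c_iR_{t_i}$, put $U(h)=\sum c_iX_{t_i}$. These variables are jointly normal, and the reproducing property gives

$$E_mU(h)=\langle m,h\rangle,\qquad \operatorname{Cov}_m\bigl(U(h),U(h')\bigr)=\langle h,h'\rangle. \tag{2.1}$$

In particular $E_mU(h)^2\le(1+\|m\|^2)\|h\|^2$, so $U$ is well defined and linear up to null sets.

Choose finite sums $h_{kj}$ with $\|h_{kj}-g_k\|\le2^{-j}$. The increments of $U(h_{kj})$ in $j$ have summable $L^2(P_m)$-norms. Hence

$$U_k=\lim_{j\to\infty}U(h_{kj})$$

exists almost surely and in mean square under every $P_m$. This is the coordinate that Beder attaches to $g_k$ through the Loève map. Mean-square limits preserve joint normality, means and covariances. By (2.1), therefore, the $U_k$ are independent under $P_m$, and $U_k$ is $N(a_k,1)$.

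Let $\overline U_k$ be the average of $U_k$ over the first $n$ copies of the process. Beder's estimator is

$$\hat m=\sum_{k\le d}\overline U_kg_k.$$

By Parseval's identity,

$$\|\hat m-m\|^2=Z_{dn}+\sum_{k>d}a_k^2,\qquad Z_{dn}=\sum_{k\le d}(\overline U_k-a_k)^2. \tag{2.2}$$

This is also the squared $\ell^2$-error of the estimated coefficient sequence.

The variables $\sqrt n(\overline U_k-a_k)$, $k\le d$, form a standard normal vector in $\mathbb R^d$. By polar coordinates, its length $L=\sqrt{nZ_{dn}}$ has density

$$f(r)=c_d\,r^{d-1}e^{-r^2/2},\qquad r>0, \tag{2.3}$$

with $f(r)=0$ for $r\le0$. The value of $c_d$ will not be needed.

REMARK 2.1. Beder's pointwise results (his Corollary 4.1) can be read off here. We have $g_k(t)=\langle g_k,R_t\rangle$ and $\|R_t\|^2=R(t,t)$, so the inequalities of Bessel and Cauchy–Schwarz give

$$E_m\bigl(\hat m(t)-m(t)\bigr)^2=\frac1n\sum_{k\le d}g_k(t)^2+\Bigl(\sum_{k>d}a_kg_k(t)\Bigr)^2\le R(t,t)\Bigl(\frac1n+\sum_{k>d}a_k^2\Bigr).$$

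Thus $\hat m(t)$ is asymptotically unbiased, and consistent in mean square and in probability, as $n,d\to\infty$ at any relative rate. We do not use this below.

## 3. Consistency.

Put $\rho=\sqrt{d-1}$, the mode of the density (2.3).

LEMMA 3.1. *For all $d,n\ge1$ and $x\ge0$,*

$$P_m(|L-\rho|>x)\le e^{-x^2/2}.$$

PROOF. Let $r>0$, and let $s$ be a step away from $\rho$, meaning that $s(r-\rho)\ge0$. If $r+s>0$, then $1+u\le e^u$ gives

$$\frac{f(r+s)}{f(r)}=\Bigl(1+\frac sr\Bigr)^{\rho^2}e^{-rs-s^2/2}\le e^{-s(r^2-\rho^2)/r}\,e^{-s^2/2}\le e^{-s^2/2}.$$

If $r+s\le0$, the ratio is zero. Taking $s=x$ to the right of $\rho$ and $s=-x$ to the left, we get

$$P_m(|L-\rho|>x)=\int_\rho^\infty f(r+x)\,dr+\int_0^\rho f(r-x)\,dr\le e^{-x^2/2}\int_0^\infty f(r)\,dr=e^{-x^2/2}.\qquad\square$$

THEOREM 3.1. *Let $d=d_n$ be any nonrandom sequence of positive integers. Then, with $P_m$-probability 1,*

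$$\left|\sqrt{Z_{dn}}-\sqrt{\frac{d-1}{n}}\right|\le2\sqrt{\frac{\ln n}{n}}\qquad\text{for all large }n. \tag{3.1}$$

PROOF. By Lemma 3.1 with $x=2\sqrt{\ln n}$, the $n$th inequality fails with probability at most $n^{-2}$. Apply the Borel–Cantelli lemma. $\square$

Beder's theorem and its converse are now immediate.

COROLLARY 3.1. *Assume* (S), *and let $d=d_n\to\infty$ be nonrandom.*

(i) *If $d/n\to\beta\in[0,\infty]$, then $Z_{dn}\to\beta$ and $\|\hat m-m\|^2\to\beta$ a.s. $P_m$. In particular,* (1.1) *holds, and $\hat m$ is strongly consistent if $d/n\to0$.*

(ii) *If $d/n\not\to0$, then $\|\hat m-m\|$ does not tend to $0$ even in probability.*

PROOF. The right side of (3.1) tends to $0$, as does the term $\sum_{k>d}a_k^2$ in (2.2). This gives (i). If $d/n\ge\delta>0$ along a subsequence, then (3.1) and (2.2) give $\liminf\|\hat m-m\|^2\ge\delta$ a.s. along that subsequence. This gives (ii). $\square$

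REMARK 3.1. Part (i) contains Theorem 5.1 and Corollaries 5.1 and 5.2 of Beder (1987). It also strengthens the convergence in probability in his Lemma 5.1 to almost sure convergence.

## 4. Conclusion.

Every route considered here starts from (2.2) and the normality of the coordinates, and ends by summing over $n$. They differ in what lies between. Besides Beder's own argument, three standard methods are available.

*Laplace transforms.* One evaluates the chi-square moment generating function, applies Markov's inequality and chooses the exponent. The fixed exponent $1/4$ gives $P_m(Z_{dn}>\varepsilon)\le2^{d/2}e^{-n\varepsilon/4}$. This quickly settles the case $\beta=0$, but yields (1.1) only for $\varepsilon>2\beta\ln2$. For all of (1.1) the exponent must be tuned, and sharpness needs a separate lower-tail estimate.

*Fourth moments.* The method of Cantelli (1917) gives $Z_{dn}\to\beta$ for finite $\beta$ from the identity $E_m(Z_{dn}-d/n)^4=12d(d+4)/n^4$. This too is short, but it rests on expanding a fourth power and on normal moments up to order eight.

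*Gaussian concentration.* The concentration theorem for Lipschitz functions bounds the deviations of $L$ from its mean. That theorem is deeper than the result being proved, and the mean must still be estimated.

In the proof above, this middle stage consists of the inequality $1+u\le e^u$ and a shift of the variable of integration. There is no exponent to tune, and the only integral whose value is used is $\int f=1$. One computation covers both tails and every sequence $d_n$, and it supplies the explicit almost sure bound (3.1) as well.
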